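\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\FI}[2]{\mathcal{I}(#1\,\|\,#2)}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{At Exponential Load and Gaussian Query Noise, Single-Write Sparse Distributed Memory Is Asymptotically Space-Optimal for Every Bounded Address Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention keeps a separate record for each pattern, whereas recurrent states and trained weights can encode all patterns jointly. We show that joint encoding saves no space to leading order when the number of patterns is exponential in the dimension $n$ and queries carry Gaussian noise. Addresses are drawn independently from an arbitrary distribution on a ball of radius $O(\sqrt n)$. Pointers are uniformly random and may be a single bit. In this setting every memory is matched by a Sparse Distributed Memory (SDM) that writes each pattern to at most one neuron and whose receptive fields, not necessarily balls, are adapted to the address distribution. The SDM loses $o(1)$ in accuracy, $o(n)$ bits of state per pattern, and a factor $e^{o(n)}$ in the number of patterns. It can be read by softmax Attention with suitable logits. The proof rests on a new decomposition of arbitrary Gaussian mixtures with bounded centers. For Gaussian addresses with bounded covariance we obtain the optimal number of bits in closed form, up to $o(n)$ per pattern.
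\end{abstract}

\section*{Introduction}

Bricken and Pehlevan \cite{BP} related Transformer Attention to Kanerva's Sparse Distributed Memory \cite{Kanerva}, hoping to understand why Attention works so well. Both models address the Best Match Problem: given a noisy version of a stored address, return the pointer stored with it. This relationship raises the question of whether the shared solution is a good one. Some very different memory might do the same job with far fewer bits.

Two things make this hard to decide. The first is the data. As \cite{BP} emphasizes, the theory of SDM is built on uniformly random addresses, while real addresses lie on complicated manifolds. Keeler \cite{Keeler} proposed placing the neurons according to the data, but this does not tell us how the result compares with other memories. The second is the range of competitors. A memory can superpose its patterns or fit them with a deep network, and it need not contain a recognizable record of any one address. For noise-free queries this freedom is valuable, since pointers can be retrieved without storing the addresses at all \cite{DP}.

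We settle the comparison for exponentially many patterns and Gaussian query noise (Section 1). For every bounded address distribution, any memory can be converted into an SDM that writes each pattern on its own, with asymptotically the same accuracy, capacity exponent and bits per pattern per dimension (Section 2). The conversion works for one-bit pointers and at any accuracy, where a successful read need not reveal which pattern was queried. It relies on a structure theorem: every Gaussian mixture with bounded centers splits into a background with a short description and small cells that a noisy sample almost identifies (Appendix A).

For Gaussian addresses the optimum can be computed, and it is attained by projecting onto the leading principal directions before writing (Section 3). We then discuss earlier work (Section 4) and the limitations of the result (Section 5).

\section{Review of the Best Match Problem and SDM}

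Logarithms are natural, so information is measured in nats.

\emph{Patterns} are $m$ independent pairs $(X_j,V_j)$. The address $X_j$ has a law $\mu$ on $\{x\in\R^n:|x|\le R\sqrt n\}$. After rescaling, this includes every distribution of $L^2$ normalized keys. The pointer $V_j$ is uniform on $\{0,1\}^v$ and independent of $X_j$.

The \emph{query} is $Y=X+Z$, where $(X,V)$ is a uniformly chosen stored pattern and $Z\sim N(0,I_n)$ is independent noise.

A \emph{memory} has a layout $\Omega$, which may be random and may depend on $\mu$, but is independent of the patterns. Writing produces a finite-valued state $M$ by any randomized function of $\Omega$ and all $m$ patterns. Reading is any function of $(\Omega,M,Y)$. The \emph{accuracy} is the probability that the read returns $V$. The \emph{cost} is $H(M\mid\Omega)/m$. A state of $S$ bits has cost at most $(S/m)\log2$. There is no restriction on computation.

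\subsection{Single-Write SDM and Its Read Operation}

The layout of a \emph{single-write SDM} consists of a finite set of neurons, a receptive field in $\R^n$ for each neuron, a default pointer for each query, and a rule assigning to each possible pattern one neuron or none. Each pattern deposits its pointer in its assigned neuron, regardless of the other patterns. The state is the unordered content of the neurons. A read collects the pointers from all neurons whose fields contain $Y$. It returns the collected pointer if there is exactly one, and the default otherwise.

This differs from Kanerva's design in two ways. The fields need not be balls, and a write reaches at most one neuron, whose choice may depend on the pointer as well as the address.

The same state is a key-value cache in which each retained key has been quantized to a neuron. An \emph{Attention read} assigns to each stored pointer a logit depending only on its neuron and on $Y$. It adds one token with a constant logit that carries the default pointer, takes the softmax average of the pointers, and rounds each bit.

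\section{SDM Matches Every Memory}

\begin{theorem}\label{thm:main}
For every $R>0$ and $\eps\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$, all laws $\mu$ on the ball of radius $R\sqrt n$, all $v\ge1$ and all $m\ge e^{\eps n}$. If some memory stores $m$ patterns with accuracy $p$ and cost $c$, then a single-write SDM stores $m'\ge e^{-\eps n}m$ patterns with accuracy at least $p-\eps$ and cost at most $c+\eps n$. The same holds with an Attention read.
\end{theorem}

The optimal cost is typically of order $n$ even for $v=1$ (Section 3), so the term $\eps n$ is an arbitrarily small relative loss.

The main ingredient is the following decomposition, proved in Appendix A. Let $\gamma_t$ be the density of $N(0,tI_n)$. For a law $f$ and a set $S$, write $f|_S$ for the restriction of $f$ to $S$ and $f_S=f|_S/f(S)$.

\begin{theorem}\label{thm:dec}
Let $R,\eps>0$, let $n\ge n_0(R,\eps)$, and let $\kappa\ge0$. There is a family $\mathcal F$ of nonnegative functions on $\R^n$ with $\log|\mathcal F|\le e^{\kappa+\eps n}$ and the following property. For every finitely supported law $f$ on the ball of radius $R\sqrt n$, the support has a partition into a background $S_0$ and at most $2e^\kappa+1$ cells $S_1,S_2,\dots$ such that:
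\begin{enumerate}
\item[(i)] $f(S_i)\le e^{-\kappa}$ for all $i\ge1$;
\item[(ii)] if $X\sim f$ and $W$ is the index with $X\in S_W$, then $H(W\mid X+Z)\le\eps n$;
\item[(iii)] $\|f|_{S_0}*\gamma_1-F\|_{L^1}\le\eps$ for some $F\in\mathcal F$.
\end{enumerate}
\end{theorem}

We apply this to the posterior law of a stored address given the state, with $e^\kappa$ slightly below $m$. The background can then be described in far fewer than $m$ bits, so it says almost nothing about any individual pattern and can be drawn in advance. The cells become the neurons.

We also use the strong functional representation lemma \cite{LE}. For finite-valued $(A,M)$ it provides a variable $\Xi$ independent of $A$ and a function $g$ such that $(A,g(A,\Xi))$ has the law of $(A,M)$ and
\begin{equation}\label{eq:sfrl}
H(g(A,\Xi)\mid\Xi)\le I(A;M)+\log(I(A;M)+1)+O(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
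We condition on the layout of the given memory and average at the end. We may also round addresses to a $1/n$-net of the ball with $e^{O(n\log n)}$ points. Rounding changes accuracies by at most $1/n$, and the given state is a randomized function of the rounded patterns. Thus $\mu$ has finite support.

Take $\eps_1$ small in terms of $\eps$, and set
\[
\kappa=\log m-2\eps_1n,\qquad m'=\lceil e^{-\eps n/2}m\rceil,\qquad v_0=\lceil\log_2(1/\eps_1)\rceil .
\]
Let the \emph{class} $B$ consist of the first $\min(v,v_0)$ bits of $V$, and let $q$ be the number of classes. Because the patterns are independent and identically distributed, every function $\Theta$ of $M$ satisfies
\begin{equation}\label{eq:share}
I(X,V;\Theta)\le\frac1m\sum_jI(X_j,V_j;\Theta)\le\frac{H(\Theta)}m .
\end{equation}
From $(X,M)$ one can simulate a query and guess $V$ with probability $p$. Fano's inequality therefore gives $I(V;M\mid X,B)\ge pv\log2-O(v_0)$. Taking $\Theta=M$ in Eq.~\ref{eq:share}, we obtain
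\begin{equation}\label{eq:cost}
c\ge I(X,B;M)+pv\log2-O(v_0).
\end{equation}

\emph{The background.} Let $f^{s,b}$ be the law of $X$ given $M=s$ and $B=b$, chosen arbitrarily if this event is null. Apply Theorem \ref{thm:dec} with $\eps_1$ to each $f^{s,b}$, obtaining sets $S^{s,b}_i$ and a function $F^{s,b}$. Define $W$ by $X\in S^{M,B}_W$, and from now on let $\Theta=(F^{M,b})_b$. Then $H(\Theta)\le qme^{-\eps_1n}$. By Eq.~\ref{eq:share} and Pinsker's inequality, $\Theta$ is independent of $(X,V)$ up to $o(1)$ in total variation.

The class frequencies among the $m$ patterns concentrate, so $\E|\Pr(B=b\mid M)-1/q|\le m^{-1/2}$. Together with (iii), this shows that any rule $g$ for guessing the class satisfies
\[
\Big|\Pr\big(W=0,\ g(M,Y)=B\big)-\frac1q\E\int F^{M,g(M,y)}(y)\,dy\Big|\le\eps_1+o(1).
\]
The integral is maximized by $b_\Theta(y)=\arg\max_bF^{M,b}(y)$, which depends on $M$ only through $\Theta$. Writing $w=\Pr(W\ge1)$, we conclude that
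\begin{equation}\label{eq:acc}
p\le w+\Pr\big(W=0,\ b_\Theta(Y)=B\big)+2\eps_1+o(1)\le w+\frac1q+2\eps_1+o(1).
\end{equation}
The last step holds because $B$ is almost independent of $(\Theta,Y)$.

\emph{The neurons.} The neurons are the triples $\tau=(s,b,i)$ with $i\ge1$. For $f=f^{s,b}$ and $S=S^{s,b}_i$, define
\[
\ell_\tau(y)=\log\frac{f_S*\gamma_1(y)}{\mu*\gamma_1(y)}
=\log f(S\mid y)+\log\frac1{f(S)}+\log\frac{f*\gamma_1(y)}{\mu*\gamma_1(y)},
\]
where $f(S\mid y)$ is the posterior probability of $S$ under the prior $f$. The field of $\tau$ is $\{\ell_\tau\ge\log(m'n)\}$. Its measure under $\mu*\gamma_1$ is at most $1/(m'n)$.

Evaluate the three terms at $\tau=(M,B,W)$ and $y=Y$, on the event $W\ge1$. By (ii) and Markov's inequality, the first is at least $-\sqrt{\eps_1}\,n$ except with probability $\sqrt{\eps_1}$. The second is at least $\kappa$ by (i). The third is at least $-\eps_1n$ except with probability $e^{-\eps_1n}$. Hence, for small $\eps_1$,
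\begin{equation}\label{eq:fire}
\Pr\big(W\ge1,\ \ell_{(M,B,W)}(Y)<\log(m'n^2)\big)\le\sqrt{\eps_1}+o(1).
\end{equation}

\emph{The layout.} Draw a copy of $\Theta$, independently of the $m'$ new patterns. The default pointer is $b_\Theta(y)$, padded with zeros. Given $\Theta$, take a maximal coupling between the unconditional law of $(X,B)$ and its original conditional law given $\Theta$. Use it to draw a random function $\Phi$ on pairs $(x,b)$ that transports the first law to the second. It changes a random pair with probability $o(1)$. Independently draw $\Xi$ from Eq.~\ref{eq:sfrl}, applied to the original conditional law of $((X,B),M)$ given $\Theta$.

A new pattern with address $x$ and class $b$ computes $s=g(\Phi(x,b),\Xi)$. It is assigned the neuron $(s,b,i)$ if $\Phi(x,b)=(x,b)$ and $x\in S_i^{s,b}$ with $i\ge1$. Otherwise it is not written. When $v>v_0$, we also retain each assignment only with probability $\min(1,p/w)$, using coins fixed in the layout.

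For a new pattern and its query, $(\Theta,X,B,s,Y)$ has the original law of $(\Theta,X,B,M,Y)$ up to $o(1)$ in total variation. Since $\Theta$ is a function of $M$, Eq.~\ref{eq:sfrl} also gives
\begin{equation}\label{eq:label}
H(s\mid\Omega)\le I(X,B;M\mid\Theta)+O(\log n)\le I(X,B;M)+O(\log n).
\end{equation}

\emph{Accuracy.} Given the layout, the query is independent of the other $m'-1$ patterns. It therefore collects one of their pointers with probability at most $1/n$. By Eq.~\ref{eq:fire}, outside an event of probability $\sqrt{\eps_1}+o(1)$, a written pattern receives its own pointer and an unwritten pattern receives the default. If $v\le v_0$, then $B=V$, and the first inequality in Eq.~\ref{eq:acc} gives accuracy at least $p-\eps$. If $v>v_0$, then $1/q\le\eps_1$. The second inequality shows that the written fraction $\min(w,p)-o(1)$ is at least $p-3\eps_1-o(1)$, which again suffices.

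For the Attention read, use logits $\ell_\tau(Y)$ and give the default token the logit $\log(m'n)$. The other patterns have total unnormalized weight at most $m'$ in expectation, and so at most $m'\sqrt n$ with probability $1-o(1)$. By Eq.~\ref{eq:fire}, the softmax then puts weight $1-o(1)$ on the queried pattern if it was written and on the default if it was not, with the same exceptional probability.

\emph{Cost.} To encode the state, first record how many written patterns have each cell index $i$. There are at most $3m$ indices, so this takes at most
\[
\log\binom{m'+3m}{m'}\le m'\big(\eps n/2+O(1)\big)
\]
nats. Then list the written patterns in order of $i$, giving for each a prefix codeword for $s$ and the pointer, which determines $b$. The pointers take at most $pv\log2+O(v_0)$ nats per pattern on average. By Eqs.~\ref{eq:label} and \ref{eq:cost}, the total cost is at most $c+\eps n/2+O(\log n)$.
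\end{proof}

\section{Projection Is Optimal for Gaussian Addresses}

In the experiments of \cite{BP}, a learned projection greatly improved recall of correlated patterns. For Gaussian addresses, projecting and then writing is asymptotically the best that any memory can do. Let $\mu=N(0,\Sigma)$, where $\Sigma$ has eigenvalues $0<\lambda_i\le R^2/2$. For $d>0$, with $\log_+=\max(\log,0)$, define
\[
\mathcal R(d)=\frac12\sum_i\log_+\frac{\lambda_i}{d},\qquad
\mathcal L(d)=\frac12\sum_i\log_+\frac{\lambda_i+1}{d+1}.
\]

\begin{corollary}\label{cor:gauss}
Fix $R,d>0$ and $p\in(0,1)$. Let $n\to\infty$ with $v=O(n)$ and $m=\lceil e^{\mathcal L(d)}\rceil=e^{\Omega(n)}$. The least cost of any memory with accuracy at least $p$ is
\[
(p-2^{-v})_+\big[v\log2+\mathcal R(d)-\mathcal L(d)\big]+o(n).
\]
\end{corollary}

The proof is in Appendix B. The three terms have a direct meaning. A retained pattern pays for its pointer, pays $\mathcal R(d)$ to quantize its leading principal components, and recovers $\log m$ because the order of the patterns is not stored. The fraction $2^{-v}$ is answered for free by the default.

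\section{Related Work}

Capacities of particular architectures are well studied. Keeler \cite{Keeler} compared the information stored per synapse by SDM and by Hopfield Networks, and Chou \cite{Chou} showed that SDM can hold exponentially many patterns. Exponential capacities for modern Hopfield Networks and Attention appear in \cite{Demircigil,Ramsauer,LM}, and recent results for linear memories appear in \cite{Giorlandino,Guo}. These works fix the form of the memory, while Theorem \ref{thm:main} compares SDM with all memories.

The closest results concern identification from compressed databases \cite{WO,Tuncel}. They determine or bound storage rates for memoryless sources when each entry is compressed separately and its identity must be recovered. The curve $(\mathcal R,\mathcal L)$ is the Gaussian information bottleneck \cite{Chechik}, and the upper bound in Corollary \ref{cor:gauss} is standard random coding. What is new here is that separate compression is a conclusion, that the source is arbitrary, and that one-bit pointers suffice. We know of no earlier theorem of this kind.

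Lower bounds that allow joint encoding are known for worst-case nearest neighbor sketches \cite{IW}, for distance-sensitive filters without false negatives \cite{Goswami}, and for memorization in specific cluster models \cite{Brown,FKL}. They exhibit hard instances, and do not identify an optimal memory for each distribution.

The proof borrows several ideas. Removing small non-expanding sets until few large eigenvalues remain is due to Arora, Barak and Steurer \cite{ABS}. Measures with small relative Fisher information, obtained by running Langevin dynamics, are studied in \cite{Bala,Liu}. Lemma \ref{lem:rank} uses Gross's argument for hypercontractivity \cite{Gross}. Theorem \ref{thm:dec} is in the spirit of the decompositions of Eldan \cite{Eldan} and Austin \cite{Austin}. Those obtain nearly product components under a complexity hypothesis. Here there is no such hypothesis, the components resemble Lipschitz images of Gaussians, and they remain almost identifiable after noise.

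\section{Discussion}

In this model, Theorem \ref{thm:main} gives a precise reason to favor the design shared by Attention and SDM. Knowledge of the data distribution is useful, but all of its leading-order benefit can be built into the neurons before any pattern arrives. After that, a writer that sees the entire context and has unlimited computation gains nothing over one that handles each pattern separately and forgets their order.

\textit{Limitations} The result is asymptotic and $n_0$ is very large, so it gives no numerical guarantee at $n=64$. It says nothing about subexponentially many patterns, adversarial or binary query noise, or pointers that can be predicted from their addresses. For every memory we count only the entropy of the state. We do not count the layout, the empty neurons or the reading time. The receptive fields can be complicated, and the Attention logits need not be dot products in $\R^n$. We do not know whether the factor $e^{-\eps n}$ in the number of patterns can be removed for general $\mu$.

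\section{Conclusion}

With bounded independent addresses, random pointers, Gaussian query noise and exponential load, every associative memory is asymptotically matched by a single-write SDM, which Attention can read. The reason is a property of Gaussian mixtures themselves: whatever part of a mixture lacks a short description consists of small cells that survive the noise.

\appendix
\section*{Appendix}

\section{Decomposing a Gaussian Mixture}

This appendix proves Theorem \ref{thm:dec}. We first show that every mixture has an almost identifiable cell with a coarse description of polynomial length (A.3). Next we show that a mixture with no small identifiable cell has a noise operator of low approximate rank (A.4). The low rank then turns coarse descriptions into accurate ones (A.5).

\subsection{Notation and Standard Tools}

Constants $C$ depend only on $R$, and $n$ is large in terms of all other parameters except $\kappa$ and $f$. We write $h$ for differential entropy, $D$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. We also write
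\[
\cJ(Q)=\E_Q|\nabla\log Q|^2,\qquad \FI QP=\E_Q|\nabla\log(Q/P)|^2,\qquad P_tg=g*\gamma_t .
\]
Throughout, $f$ is a finitely supported law on the ball of radius $R\sqrt n$, and $\nu_t=f*\gamma_t$. For $t\le1$, the ball $\Ball$ of radius $(R+2)\sqrt n$ has $\nu_t$-measure $1-e^{-\Omega(n)}$. We use the following standard facts; see \cite{BGL} for (T1) and (T2).

\begin{itemize}
\item[(T1)] If $P=N(x,tI)$, then $W_2(Q,P)^2\le2t\KL QP\le t^2\FI QP$.
\item[(T2)] $\frac d{dt}h(Q*\gamma_t)=\frac12\cJ(Q*\gamma_t)$, and $\cJ(Q*\gamma_t)$ is nonincreasing and at most $n/t$. Also $\frac d{dt}\KL{Q*\gamma_t}{P*\gamma_t}=-\frac12\FI{Q*\gamma_t}{P*\gamma_t}$. If $Q_t$ is the law of the diffusion $d\xi=\nabla\log\pi(\xi)\,dt+\sqrt2\,dB$, where $\log\pi$ is smooth with bounded Hessian, then $\frac d{dt}\KL{Q_t}\pi=-\FI{Q_t}\pi$.
\item[(T3)] $\KL{Q*\gamma_t}{P*\gamma_t}\le W_2(Q,P)^2/(2t)$, and $\E_Q|\log(Q/P)|\le\KL QP+1$. If $Q\ge\alpha Q_1$ for laws $Q,Q_1$, then $\alpha\KL{Q_1}P\le\KL QP+\log2$.
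\item[(T4)] Let $t\in[\frac12,1]$ and $F_t=-\log\nu_t$. Differentiation gives $\nabla F_t(y)=(y-\E[X\mid y])/t$ and $\nabla^2F_t\preceq2I$. Also $0\le F_t(y)\le C(n+|y|^2)$. If $f'$ is another law on the same ball, then $\log(f'*\gamma_t/\nu_t)$ is $4R\sqrt n$-Lipschitz and $\KL{f'*\gamma_1}{\nu_1}\le2R^2n$.
\end{itemize}

For a set $S$ with $f(S)>0$, define its \emph{ambiguity}
\[
A_f(S)=\E_{Y\sim f_S*\gamma_1}\big[-\log f(S\mid Y)\big]=\log\frac1{f(S)}-\KL{f_S*\gamma_1}{\nu_1}.
\]
Suppose that we partition the support by removing sets $S_1,S_2,\dots$ one at a time. Let $E_i=\bigcup_{j\ge i}S_j$, and suppose that $A_{f_{E_i}}(S_i)\le\eps n$ for every $i$. Then the index $W$ of the set containing $X$ satisfies
\begin{equation}\label{eq:greedy}
H(W\mid Y)\le\eps n+1 .
\end{equation}
Indeed, $f(S_i\mid y)=f_{E_i}(S_i\mid y)\,f(E_i\mid y)$, and for each $y$ we have
\[
\sum_if(S_i\mid y)\log\frac1{f(E_i\mid y)}\le\int_0^1\log\frac1x\,dx=1.
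\]

\subsection{Small Fisher Information Gives Identifiable Cells}

\begin{lemma}\label{lem:slice}
Let $t\in[\frac12,1]$, and let $Q=\psi\nu_t$ be a law with $\psi$ smooth and positive and $\mathcal I=\FI Q{\nu_t}<\infty$. Define the law $f'(x)=f(x)P_t\psi(x)$ and the sets $T_l=\{e^l\le f'/f<e^{l+1}\}$ for $l\in\mathbb Z$. Let $L$ be the index with $X\in T_L$ when $X\sim f'$. Put $\Gamma=4R\sqrt{n\mathcal I}+8R^2(1-t)n$. Then
\begin{align*}
W_2(Q,f'*\gamma_t)^2&\le\mathcal I,& \KL Q{\nu_t}&\le\E L+1+\mathcal I,\\
H(L)&\le\Gamma/n+C\log n,& \E A_f(T_L)&\le C(\Gamma+\log n).
\end{align*}
\end{lemma}

\begin{proof}
The joint law $f(x)\gamma_t(y-x)\psi(y)$ has marginals $f'$ and $Q$. Given $x$, the density of $y$ relative to $N(x,tI)$ is proportional to $\psi$. The average relative Fisher information of these conditional laws is therefore $\mathcal I$. Let $a$ be their average relative entropy. By (T1), $a\le\mathcal I/2$ and $W_2(Q,f'*\gamma_t)^2\le\mathcal I$. The chain rule gives $\KL Q{\nu_t}=\KL{f'}f+a$, and $\KL{f'}f\le\E L+1$. This proves the first line.

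Let $\nu'_t=f'*\gamma_t$. Data processing gives $\KL Q{\nu_t'}\le a$. By the Lipschitz bound in (T4),
\[
\KL{\nu_t'}{\nu_t}\ge\E_Q\log\frac{\nu'_t}{\nu_t}-4R\sqrt{n\mathcal I}
\ge\KL Q{\nu_t}-a-4R\sqrt{n\mathcal I}
=\KL{f'}f-4R\sqrt{n\mathcal I}.
\]
By (T2) and (T4), the left side decreases at rate at most $8R^2n$ as the variance grows from $t$ to $1$. Hence
\begin{equation}\label{eq:loss}
\KL{f'}f-\KL{\nu'_1}{\nu_1}\le\Gamma .
\end{equation}
In particular $\E|L|\le\KL{f'}f+2\le\Gamma+Cn$. Comparing the law of $L$ with the law proportional to $e^{-|l|/n}$ gives the bound on $H(L)$.

The left side of Eq.~\ref{eq:loss} is the average relative entropy between the posteriors under $f'$ and $f$. Applying data processing to $L$, we get
\[
\E[-\log f(T_L\mid Y)]\le\Gamma+H(L),\qquad X\sim f',\quad Y=X+Z.
\]
The integrand is nonnegative and $f_{T_l}\le e\,f'_{T_l}$. Therefore $\E A_f(T_L)\le e(\Gamma+H(L))$.
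\end{proof}

\subsection{Every Mixture Has a Simple Cell}

Langevin dynamics for $\nu_t$, started at a point, would produce a law with small relative Fisher information. However, its drift has no dimension-free Lipschitz bound, so that law might be hard to describe. We run the dynamics in a smooth surrogate potential instead.

\begin{lemma}\label{lem:langevin}
Let $\delta\in(0,\frac18)$ and $s\in(0,1)$. There is a family $\mathcal Q_0$ of laws with $\log|\mathcal Q_0|\le n^{C(R,\delta,s)}$ and the following property. For every $f$ there are $t\in[1-3\delta,1-2\delta]$, a law $Q$ with smooth positive density, and $Q_0\in\mathcal Q_0$ such that
\[
\FI Q{\nu_t}\le C\sqrt s\,n,\qquad W_2(Q*\gamma_{1-2\delta-t},Q_0)^2\le Csn .
\]
\end{lemma}

\begin{proof}
\emph{A good time.} Divide $[1-3\delta,1-2\delta]$ into $\lceil2/s\rceil$ intervals of length $\Delta$. Since $\cJ(\nu_t)\in[0,2n]$ is monotone, one of them, $[t_0,t_0+\Delta]$, satisfies $\cJ(\nu_{t_0})-\cJ(\nu_{t_0+\Delta})\le sn$. Put
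\[
\nu=\nu_{t_0},\qquad F=F_{t_0},\qquad\varphi=\frac2\Delta\big(P_\Delta F_{t_0+\Delta}-F\big).
\]
For any law $Q$ with finite second moment and Fisher information, (T2) gives
\begin{equation}\label{eq:test}
\frac1\Delta\int_0^\Delta\FI{Q*\gamma_r}{\nu_{t_0+r}}\,dr
=\frac2\Delta\big(h(Q*\gamma_\Delta)-h(Q)\big)-\E_Q\varphi\le\cJ(Q)-\E_Q\varphi .
\end{equation}
We will make the right side small.

\emph{A good set.} By (T2), $\E_\nu\varphi\ge\cJ(\nu_{t_0+\Delta})\ge\E_\nu|\nabla F|^2-sn$. Thus $\varphi-|\nabla F|^2+2sn$ has mean at least $sn$, and by (T4) its $L^2(\nu)$ norm is at most $Cn/\Delta$. By Cauchy--Schwarz it is positive with probability bounded below independently of $n$. Intersect this event with $\Ball$, and divide the ranges of $F$ and $|\nabla F|$ into unit intervals. There are $O(n^{3/2})$ resulting classes. We obtain a compact set $G\subset\Ball$ with $\nu(G)\ge n^{-2}$, and numbers $H\ge0$ and $1\le a\le C\sqrt n$, such that on $G$
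\[
H\le F\le H+1,\qquad|\nabla F|\le a,\qquad\varphi\ge(a-1)^2-2sn .
\]
In particular $\operatorname{vol}(G)\ge n^{-2}e^H$. Write $r(y)=\dist(y,G)$. Since $\nabla^2F\preceq2I$, for all $y$ we have
\begin{equation}\label{eq:semi}
e^{-ar(y)-r(y)^2}\le e^{H+1}\nu(y).
\end{equation}

\emph{A smooth potential.} Let $\eta=s\Delta$, and let $\theta$ be a sufficiently small multiple of $s\eta$, depending on $R$. Lasry--Lions regularization \cite{LL} approximates a bounded $1$-Lipschitz function within $\lambda$ by a $1$-Lipschitz function with $O(1/\lambda)$-Lipschitz gradient, uniformly in the dimension. After mollifying, we get a smooth $\tilde r$ with
\[
|\tilde r-\min(r,s\sqrt n)|\le\theta\sqrt n,\qquad|\nabla\tilde r|\le1,\qquad\|\nabla^2\tilde r\|\le\frac C{\theta\sqrt n}.
\]
Let $U_0(y)=n\,\omega_0(|y|/\sqrt n)$, where $\omega_0\ge0$ is a fixed smooth function that vanishes on $[0,R+3]$ and equals $x^2$ for large $x$. Then $\int(n+|y|^2)e^{-U_0}\le e^{C_0n}$ with $C_0=C_0(R)$. Let $\chi$ be a smooth nondecreasing function equal to $0$ below $1/2$ and to $1$ above $3/4$. Define
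\[
U=(a+2s\sqrt n)\,\tilde r+(C_0+1)\,n\,\chi\Big(\frac{\tilde r}{s\sqrt n}\Big)+U_0,\qquad\pi\propto e^{-U}.
\]
The Hessian of $U$ is bounded by a constant $K=K(R,\delta,s)$, independent of $n$ and $f$.

The measure $\pi$ lives close to $G$. Integration over $G$ gives $\int e^{-U}\ge n^{-2}e^{H-C\theta n}$. On the region $\eta\sqrt n\le r\le s\sqrt n$ we have $U\ge ar+r^2+s\eta n-C\theta n$. By Eq.~\ref{eq:semi}, this bounded region contributes at most $e^{H+1+C\theta n-s\eta n}$ to $\int e^{-U}$. On $r>s\sqrt n$ we have $U\ge(C_0+1)n+U_0$, so this region contributes at most $e^{-n}$, even with the weight $n+|y|^2$. By the choice of $\theta$,
\[
\E_\pi\big[(n+|y|^2)\,\mathbf 1\{r>\eta\sqrt n\}\big]=o(1).
\]
On $r\le\eta\sqrt n$ we have $|\nabla U|\le a+2s\sqrt n$. There we also have $|\nabla\varphi|\le C\sqrt n/\Delta$, and hence $\varphi\ge a^2-Csn$. Everywhere, $|\nabla U|^2$ and $|\varphi|$ are bounded by $n+|y|^2$ times a constant independent of $n$. Consequently
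\begin{equation}\label{eq:pi}
\cJ(\pi)-\E_\pi\varphi\le Csn,\qquad\cJ(\pi)\le Cn,\qquad\E_\pi|y|^2\le Cn .
\end{equation}

\emph{Dynamics.} Let $\xi_T$ be the stationary Langevin diffusion for $\pi$, and let $Q_x^T$ be its law given $\xi_0=x$. By Girsanov's theorem, $\E_{x\sim\pi}\KL{Q_x^1}{N(x,2I)}\le\cJ(\pi)/4$. The density of $N(x,2I)$ is at most $1$, so $\E h(Q^1_x)\ge-Cn$. Therefore $\E\KL{Q_x^1}\pi=h(\pi)-\E h(Q_x^1)\le Cn$. By (T2), some $T\in[1,1+1/s]$ satisfies $\E\FI{Q_x^T}\pi\le Csn$.

The laws $Q_x^T$ average to $\pi$. The triangle inequality in $L^2$ thus gives $\E\cJ(Q_x^T)\le\cJ(\pi)+C\sqrt s\,n$. By Eqs.~\ref{eq:test} and \ref{eq:pi}, some $t\in(t_0,t_0+\Delta]$ satisfies
\[
\E\FI{Q_x^T*\gamma_{t-t_0}}{\nu_t}\le C\sqrt s\,n .
\]
Let $\hat\xi_T$ be the Euler approximation with $N$ steps. The drift is $K$-Lipschitz, and increments of the diffusion over a time $b\le1$ have mean square at most $Cbn$. Gronwall's inequality gives $\E|\xi_T-\hat\xi_T|^2\le sn$ for some $N=N(R,\delta,s)$. By Markov's inequality we can fix $x$ so that the Fisher information above, the conditional Euler error, and the conditional second moment of $\hat\xi_T$ are each at most four times their means. Set $Q=Q_x^T*\gamma_{t-t_0}$.

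\emph{Description.} Given $x$, the sum of $\hat\xi_T$ and an independent Gaussian of variance $1-2\delta-t_0$ has the form $\Psi(g)$. Here $g$ is standard Gaussian in $\R^{(N+1)n}$, $\E|\Psi|^2\le Cn$, and $\Psi$ is $\Lambda$-Lipschitz with $\Lambda=\Lambda(R,\delta,s)$. The Jacobian of $\Psi$ has rank at most $n$, so its Hermite components satisfy
\[
\sum_jj\,\|\Psi_j\|_2^2=\E\|\nabla\Psi\|_{\rm HS}^2\le\Lambda^2n .
\]
Truncation at degree $k=\lceil\Lambda^2/s\rceil$ therefore has squared error at most $sn$. The truncated map lies in a ball of radius $C\sqrt n$ in a fixed Euclidean space of dimension $n^{O(k)}$. Take a $\sqrt{sn}$-net of this ball, and let $\mathcal Q_0$ consist of the laws of its members.
\end{proof}

From now on, fix $\eps\in(0,1)$. Set $\delta=c_0\eps^2$, where $c_0=c_0(R)>0$ is sufficiently small, and set $u=1-\delta$.

\begin{lemma}\label{lem:cell}
For every $\zeta>0$ there is a family $\mathcal Q$ of densities with $\log|\mathcal Q|\le n^{C(R,\eps,\zeta)}$ such that every $f$ has a set $S$ of positive mass satisfying $A_f(S)\le\eps n$ and $\KL{f_S*\gamma_u}{Q_S}\le\zeta n$ for some $Q_S\in\mathcal Q$.
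\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:langevin} with a small $s$, and apply Lemma \ref{lem:slice} to the resulting $Q$. Then $\Gamma\le C(s^{1/4}+\delta)n$, $H(L)\le C\log n$, and $W_2(f'*\gamma_{1-2\delta},Q_0)^2\le C\sqrt s\,n$. By the chain rule and (T3),
\[
\E\KL{f'_{T_L}*\gamma_u}{Q_0*\gamma_\delta}\le\KL{f'*\gamma_u}{Q_0*\gamma_\delta}+H(L)\le C\sqrt s\,n/\delta+C\log n .
\]
Choose $S=T_l$ for which both this divergence and $A_f(T_l)$ are at most three times their means. Since $f'_S\ge f_S/e$, (T3) lets us replace $f'_S$ by $f_S$ at the cost of a factor $e$ and an additive constant. Let $\mathcal Q=\{Q_0*\gamma_\delta:Q_0\in\mathcal Q_0\}$, and take $s$ small enough.
\end{proof}

\subsection{Without Small Cells, the Noise Operator Has Low Rank}

\begin{lemma}\label{lem:rank}
There is an integer $k=k(R,\eps)$ with the following property. Suppose that no set $S$ satisfies both $0<f(S)\le e^{-\kappa}$ and $A_f(S)\le\eps n$. Then for every $\eta\in(0,1)$ there is a function space of dimension at most $\eta^{-4k-2}e^{\kappa+2\eps n}$ that approximates every $P_\delta g$ with $|g|\le1$ to within $2\eta$ in $L^2(\mathbf 1_\Ball\nu_u)$.
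\end{lemma}

\begin{proof}
\emph{A log-Sobolev inequality with a defect.} Take $t\in[u,1]$ and any $Q$ as in Lemma \ref{lem:slice}. Each nonempty $T_l$ satisfies $l\le\log(1/f(T_l))$. If $f(T_l)>e^{-\kappa}$, then $l\le\kappa$. Otherwise $A_f(T_l)>\eps n$, and (T4) gives $l\le A_f(T_l)+2R^2n\le(C/\eps)A_f(T_l)$. In both cases $l\le\kappa+(C/\eps)A_f(T_l)$. Average over $L$, apply Lemma \ref{lem:slice}, and use $\sqrt{n\mathcal I}\le\delta n+\mathcal I/\delta$. For small $c_0$ this gives
\begin{equation}\label{eq:lsi}
\KL Q{\nu_t}\le\kappa'+T\,\FI Q{\nu_t},\qquad\kappa'=\kappa+\eps n,\quad T=\frac C{\eps\delta}.
\end{equation}

\emph{Hypercontractivity.} Let $g$ be smooth, bounded and bounded away from zero. Put $g_t=P_{1-t}g$ and $p(t)=1+(p(1)-1)e^{(1-t)/(2T)}$, where $p(1)>1$. Let $Q_t\propto g_t^{p(t)}\nu_t$. Using $\partial_t\nu_t=\frac12\Delta\nu_t$ and $\partial_tg_t=-\frac12\Delta g_t$, where here $\Delta$ is the Laplacian, we find
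\[
\frac d{dt}\log\|g_t\|_{L^{p(t)}(\nu_t)}
=\frac{p'\KL{Q_t}{\nu_t}+\frac{p-1}2\FI{Q_t}{\nu_t}}{p^2}\ge\frac{p'}{p^2}\,\kappa' .
\]
The inequality follows from Eq.~\ref{eq:lsi} and $p'=-(p-1)/(2T)$. Integrating, and extending to all $g$ by approximation and positivity, the operator $\mathcal K=P_\delta$ satisfies
\[
\|\mathcal Kg\|_{L^{p(u)}(\nu_u)}\le e^{\kappa'(1/p(1)-1/p(u))}\|g\|_{L^{p(1)}(\nu_1)}.
\]
The adjoint $\mathcal K^*:L^2(\nu_u)\to L^2(\nu_1)$ is a conditional expectation, so it contracts every $L^p$ norm. Iterating from $p=2$, the exponents telescope:
\[
\|(\mathcal K^*\mathcal K)^kg\|_{L^{p_k}(\nu_1)}\le e^{\kappa'/2}\|g\|_{L^2(\nu_1)},\qquad p_k=1+e^{k\delta/(2T)}.
\]

\emph{Rank.} We have $\nu_1(z)\ge(2\pi)^{-n/2}e^{-(|z|+R\sqrt n)^2/2}$. Hence $\gamma_\delta(z-y)\le e^{C_1n}\nu_1(z)$ for all $y\in\Ball$ and all $z$, with $C_1=C_1(R,\delta)$. By Jensen's inequality, $|\mathcal Kg(y)|\le e^{C_1n/p}\|g\|_{L^p(\nu_1)}$ on $\Ball$.

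Choose $k$ so that $C_1/p_k\le\eps/2$. Then $\mathbf 1_\Ball\mathcal K(\mathcal K^*\mathcal K)^k$ maps $L^2$ to $L^\infty$ with squared norm at most $e^{\kappa+2\eps n}$. This also bounds its squared Hilbert--Schmidt norm as a map into $L^2(\nu_u)$. Let $\Pi$ be the spectral projection of $\mathcal K^*\mathcal K$ onto $[\eta^2,1]$. Then
\[
\|\mathcal K(1-\Pi)\|\le\eta,\qquad\|\mathbf 1_\Ball\mathcal K\Pi\|_{\rm HS}^2\le\eta^{-4k}e^{\kappa+2\eps n}.
\]
The left singular vectors of $\mathbf 1_\Ball\mathcal K\Pi$ with singular value above $\eta$ span the required space.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dec}}

We prove the theorem with $5\eps$ in place of $\eps$. Let $k$ be as in Lemma \ref{lem:rank}, and let $\zeta$ be a sufficiently small multiple of $\eps^2/k$. This choice is not circular, because $k$ does not depend on $\zeta$.

\emph{The partition.} Apply Lemma \ref{lem:cell} repeatedly to the normalized remainder of $f$ until its support is exhausted. Call a resulting set \emph{large} if its mass exceeds $e^{-\kappa}$. The other sets become cells.

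Next, start from the union of the large sets. As long as possible, remove a set whose mass is at most $e^{-\kappa}$ and whose ambiguity is at most $\eps n$, both measured under the normalized remainder. These sets also become cells. What is left is $S_0$.

Property (i) holds by construction. Applying Eq.~\ref{eq:greedy} to each of the two stages gives $H(W\mid Y)\le2\eps n+2$. Now merge pairs of cells while their combined mass is at most $e^{-\kappa}$. This leaves at most $2e^\kappa+1$ cells and preserves (i) and (ii). It remains to prove (iii). We put $0$ in $\mathcal F$, so we may assume that $S_0$ is nonempty.

\emph{A coarse description.} Define
\[
\bar Q=\sum_{S\text{ large}}e^{-\kappa}\lceil e^\kappa f(S)\rceil\,Q_S .
\]
This is $e^{-\kappa}$ times a sum of at most $2e^\kappa$ members of $\mathcal Q$. So $\int\bar Q\le2$, and as $f$ varies there are at most $(|\mathcal Q|+1)^{2e^\kappa}$ possibilities for $\bar Q$. Put
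\[
\lambda=\frac{\zeta n+1}\eps,\qquad N=\Big\lceil\frac{2e^\lambda}\eps\Big\rceil,\qquad\eta=\frac\eps{2N},\qquad d_*=\eta^{-4k-2}e^{\kappa+2\eps n}.
\]
By (T3) and Markov's inequality, each large $S$ satisfies $\int(f_S*\gamma_u-e^\lambda Q_S)_+\le\eps$. Since $S_0$ lies in the union of the large sets, the function
\[
\omega_f=\mathbf 1_\Ball\min\big(f|_{S_0}*\gamma_u,\ e^\lambda\bar Q\big)
\]
is within $\eps+o(1)$ of $f|_{S_0}*\gamma_u$ in $L^1$.

\emph{A common function space.} Fix $\bar Q$. Call a function $\omega$ \emph{admissible} if $0\le\omega\le e^\lambda\bar Q$, $\int\omega\le1$, and some space of dimension at most $d_*$ approximates every $P_\delta g$ with $|g|\le1$ to within $2\eta$ in $L^1(\omega)$. Lemma \ref{lem:rank} applies to $f_{S_0}$, so $\omega_f$ is admissible. Its approximating space depends on $f$, and we now remove that dependence.

Choose admissible functions $\omega_1,\omega_2,\dots$ for as long as the next one can increase $\int\max_i\omega_i$ by more than $\eps$. This integral never exceeds $2e^\lambda$, so at most $N$ functions are chosen. Their maximum $\bar\omega$ depends only on $\bar Q$. It has mass at most $N$, and $\int(\omega-\bar\omega)_+\le\eps$ for every admissible $\omega$.

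Partition $\R^n$ according to which $\omega_i$ attains the maximum, and use the space belonging to $\omega_i$ on the $i$th part. This gives a single space $\mathcal V$ of dimension at most $Nd_*$. It approximates every $P_\delta g$ with $|g|\le1$ to within $2N\eta=\eps$ in $L^1(\bar\omega)$.

\emph{An accurate description.} Each $\omega$ with $0\le\omega\le\bar\omega$ defines a functional $\phi\mapsto\int\phi\,\omega$ of norm at most $1$ on $\mathcal V\subset L^1(\bar\omega)$. By the volume bound for nets, we can choose at most $(CN/\eps)^{Nd_*}$ such functions $\omega'$ whose functionals form an $\eps/(N+1)$-net of all these functionals.

Let $\omega'$ be the net point for $\omega$. For $|g|\le1$, let $\phi\in\mathcal V$ approximate $P_\delta g$, so that $\|\phi\|_{L^1(\bar\omega)}\le N+1$. Then
\[
\Big|\int g\,\big((\omega-\omega')*\gamma_\delta\big)\Big|
\le\int|P_\delta g-\phi|\,\bar\omega+\Big|\int\phi\,(\omega-\omega')\Big|\le2\eps .
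\]
Let $\mathcal F$ contain $\omega'*\gamma_\delta$ for every $\bar Q$ and every net point $\omega'$. Taking $\omega=\min(\omega_f,\bar\omega)$ shows that $f|_{S_0}*\gamma_1$ is within $4\eps+o(1)$ of $\mathcal F$. Finally,
\[
\log|\mathcal F|\le2e^\kappa\log(|\mathcal Q|+1)+Nd_*\log(CN/\eps)+1\le e^{\kappa+3\eps n},
\]
because $\log|\mathcal Q|$ is polynomial in $n$ and $(4k+3)\zeta/\eps\le\eps/2$. \qed

\section{Gaussian Addresses}

This appendix proves Corollary \ref{cor:gauss}. We work in the eigenbasis of $\Sigma$. Note that $0\le\mathcal R(d)-\mathcal L(d)=O(n)$.

\subsection{Lower Bound}

We first recall the Gaussian bottleneck inequality. Let $X^*\sim N(0,\Sigma)$, let $U$ be any label, and let $Z$ be independent of both. Then
\begin{equation}\label{eq:ib}
I(X^*;U)\ge\mathcal R(d)-\frac{d+1}d\big(\mathcal L(d)-I(X^*+Z;U)\big).
\end{equation}
To see this, define $d_i\le\lambda_i$ by $h(X_i^*\mid U,X^*_{<i})=\frac12\log(2\pi e\,d_i)$. Then $I(X^*;U)=\frac12\sum_i\log(\lambda_i/d_i)$. The chain rule and the conditional entropy power inequality give $I(X^*+Z;U)\le\frac12\sum_i\log\frac{\lambda_i+1}{d_i+1}$. The function $-\log x+\frac{d+1}d\log(x+1)$ is minimized on $(0,\lambda_i]$ at $\min(\lambda_i,d)$, which proves Eq.~\ref{eq:ib}.

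Now take any memory and condition on its layout. This is allowed because the bound we derive is linear in the accuracy, with uniform error terms. Project the addresses onto the ball of radius $R\sqrt n$ and round them as in Section 2. This changes the accuracy by $o(1)$ and moves an address by $o(1)$ in mean square. Let $X$ denote the modified address, and use $B$, $W$, $w$ and $\eps_1$ from the proof of Theorem \ref{thm:main}. By Eq.~\ref{eq:acc},
\[
w\ge p-2^{-v}-3\eps_1-o(1).
\]
We claim that
\begin{equation}\label{eq:claim}
I(X,B;M)\ge w\big(\mathcal R(d)-\mathcal L(d)\big)-O(\eps_1n).
\end{equation}
With Eq.~\ref{eq:cost}, and letting $\eps_1\to0$, this gives the lower bound.

The claim is immediate if $w\le\eps_1$, so assume $w>\eps_1$. Let $U=(M,B,W)$ and $E=\{W\ge1\}$. The bound on the number of cells gives
\[
w\,I(X;U\mid E)\le I(X,B;M)+\log2+w\log(3m).
\]
Property (i) gives $H(W\mid M,B,E)\ge\kappa-1/w$. Property (ii) gives $w\,H(W\mid Y,M,B,E)\le\eps_1n$. Hence
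\[
w\,I(Y;U\mid E)\ge w\log m-3\eps_1n-1 .
\]
Given $E$, the original Gaussian address has relative entropy at most $\log(1/w)$ from $N(0,\Sigma)$. By (T1) after whitening, we can couple $X$ given $E$ to some $X^*\sim N(0,\Sigma)$ with $\E|X-X^*|^2=o(n)$. Take $X^*$ conditionally independent of $U$ given $X$, so that $I(X^*;U)\le I(X;U\mid E)$.

The Wasserstein continuity of entropy \cite{PW} states that
\[
|h(A+Z)-h(A'+Z)|\le C\big(\sqrt n+\|A\|_{L^2}+\|A'\|_{L^2}\big)W_2(A,A').
\]
Apply it both unconditionally and given $U$, using Cauchy--Schwarz to average. This gives $I(X^*+Z;U)\ge I(Y;U\mid E)-o(n)$. Substitution in Eq.~\ref{eq:ib} proves Eq.~\ref{eq:claim}.

\subsection{Upper Bound}

Take $d'<d$ close to $d$. Since $\mathcal L(d)=\Omega(n)$ and the eigenvalues are bounded, $\mathcal L(d')\ge\log m+\Omega(n)$. Write $X=U+N$, where $U$ and $N$ are independent centered Gaussians and $N$ has variances $\min(\lambda_i,d')$. Thus $U$ lies in the span of the directions with $\lambda_i>d'$. The information densities of $(U,X)$ and $(U,Y)$ have means $\mathcal R(d')$ and $\mathcal L(d')$ and variances $O(n)$. They depend on $X$ and $Y$ only through the projections onto that span.

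Draw $r=\lceil e^{\mathcal R(d')+\eps n}\rceil$ neuron addresses independently from the law of $U$. A pattern selects one by rejection sampling, with the likelihood ratio truncated at $e^{\mathcal R(d')+\eps n/2}$. The selected neuron and the address then have the joint law of $(U,X)$ up to $o(1)$. A neuron responds when its information density with the query exceeds $\log(mn)$. With probability $1-o(1)$, the neuron selected by the queried pattern responds and no neuron selected by another pattern does.

Write only the first $m''=\lceil((p-2^{-v})_++\eps)m\rceil$ patterns with nonzero pointers, and use zero as the default. For small $\eps$, that many exist with probability $1-o(1)$. The accuracy is then at least $p+\eps-o(1)$. The entropy of the state is at most
\[
\log\binom{r+m''}{m''}+m''v\log2\le m''\big(\mathcal R(d')-\log m+v\log2+\eps n+O(\log(2/\eps))\big).
\]
Letting $d'\uparrow d$ and $\eps\downarrow0$ completes the proof. \qed

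\end{document}
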